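# Exponentially Many Equilibria and coNP-Hard Uniqueness in Randomized Prediction Games for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized prediction game, a Support Vector Machine (SVM) learner and an attacker choose Gaussian distributions over classifiers and over manipulated samples. Rota Bulò et al. gave sufficient conditions for the Nash equilibrium to be unique, left tight conditions open, and suggested that uniqueness of the SVM solution might be enough. We show that it is not. For any prescribed positive rational regularization parameters, we construct $n$ samples whose SVM solution is unique but whose game has at least $2^{n-5}$ equilibria. We also prove that deciding uniqueness is coNP-hard. These instances need no constraint on the players' means, but use exponentially large features and an exponentially small lower bound on the variances. When samples are confined to the unit cube, an inverse-polynomial lower bound already gives coNP-hardness and $2^{\Omega(n)}$ equilibria. The results cover both the exact expected costs and their central-limit approximation. For the unconstrained game with zero variances we prove matching upper bounds: uniqueness is coNP-complete, and the largest number of connected components of equilibria is $2^{\Theta(n)}$.

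## I. Introduction

Classifiers for spam and malware face attackers who modify their samples to avoid detection. A well-established defense models this interaction as a game and deploys the learner's equilibrium strategy. Brückner et al. [2] developed this approach for deterministic players. Rota Bulò et al. [1] extended it to players who choose probability distributions, and applied it to an SVM with Gaussian weights.

The players move simultaneously, so the game prescribes a definite strategy only if they can agree on an equilibrium. For this reason, the main theoretical results of both papers are sufficient conditions for uniqueness, derived from Rosen's theorem [3].

Two questions are left open in [1]. The first is to find *tight* conditions (Sect. II-C). The second concerns the SVM with an unregularized bias. The authors expect uniqueness under mild assumptions, and name uniqueness of the SVM solution as a candidate (Sects. III and VIII). The candidate is attractive because SVM solutions fail to be unique only in special cases [4].

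In this work we show how far such improvements can go. We keep the losses and regularizers of [1], and allow any positive rational regularization parameters, however large. We choose only the training set and a small lower bound on the variances. From any Boolean formula we build a game that has exactly one equilibrium if the formula is unsatisfiable, and at least one for each satisfying assignment otherwise. The SVM solution is unique in both cases. The candidate assumption therefore fails. Moreover, unless NP = coNP, no condition with efficiently verifiable certificates is both necessary and sufficient.

The paper is organized as follows. Sect. II defines the game and gives tools for proving existence and uniqueness. Sect. III treats samples confined to the unit cube, as in the experiments of [1], using an inverse-polynomial variance bound. Sect. IV removes the constraints, at the price of exponential scales. Sect. V proves matching upper bounds for the unconstrained game with zero variances. Consequences and limitations are discussed in Sect. VI, related work in Sect. VII, and open questions in Sect. VIII.

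## II. Randomized Prediction Games for SVMs

### A. Definition of the game

The training set consists of samples $\hat x_i\in\mathbb R^k$ with labels $y_i\in\{-1,+1\}$, for $i=1,\dots,n$. Both labels occur. For $\rho_l,\rho_d>0$, the costs of the learner and of the data generator are

$$
c_l=\frac{\rho_l}{2}\|w\|^2+\sum_i[1-y_i(w\cdot x_i+b)]_+ ,
$$

$$
c_d=\frac{\rho_d}{2}\sum_i\|x_i-\hat x_i\|^2+\sum_i[1+y_i(w\cdot x_i+b)]_+ .
$$

We write $\kappa=\rho_l\rho_d$.

By *the SVM* we mean the minimization of $c_l$ on the unmodified samples. Its optimal $w$ is unique by strong convexity. If some dual multiplier lies strictly between 0 and 1, the corresponding sample has margin 1 in every solution, so $b$ is unique too.

**The strategies.** As in [1], all coordinates of $w$, $b$ and $x_i$ are independent Gaussians. Each player chooses the means and standard deviations of its own variables, and minimizes its expected cost. Standard deviations range over $[\sigma,1]$. We call $\sigma\ge0$ the *floor*, and treat it as part of the instance.

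The means of the samples range over a set $\mathcal X$. In the *normalized game*, $\mathcal X=[0,1]^k$ and $\hat x_i\in\mathcal X$. In the *free game*, $\mathcal X=\mathbb R^k$. The learner's means are unrestricted. We show below that large bounding boxes, which [1] requires for compactness, change nothing.

**The surrogate.** For computation, [1] replaces each score $w\cdot x_i+b$ by a Gaussian with the same mean and variance. All our theorems hold for both the exact game and this surrogate.

**Lemma 1.** *Whatever the other parameters are, each player's expected cost is strictly increasing in each of its own standard deviations.*

*Proof.* For standard normal $g$, the function $\mathbb E[a+\varsigma g]_+$ is strictly increasing in $\varsigma\ge0$. In the exact game, condition on all variables but one. In the surrogate, note that the variance of a score is nondecreasing in each standard deviation. In both cases the expected losses are nondecreasing in each standard deviation, and strictly increasing in that of $b$. The expected regularizers are strictly increasing in the remaining ones. ∎

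All standard deviations therefore equal $\sigma$ at equilibrium. From now on, $w,b,x_i$ denote the *means*.

### B. Equilibrium conditions

Let $m_i=y_i(w\cdot x_i+b)$. The random margin of sample $i$ is distributed as

$$
M_i=m_i+\sigma y_i(g_0+Y_i),\qquad Y_i=x_i\cdot g+w\cdot g'+\sigma G .
$$

Here $g_0\in\mathbb R$ and $g,g'\in\mathbb R^k$ are independent standard Gaussians. In the exact game $G=g\cdot g'$. In the surrogate, $G$ is an independent $\mathcal N(0,k)$ variable.

For $\sigma>0$, define

$$
\alpha_i=\Pr(M_i<1),\qquad u_i=\mathbb E[g'\,\mathbb 1\{M_i<1\}],
$$

$$
\beta_i=\Pr(M_i>-1),\qquad v_i=\mathbb E[g\,\mathbb 1\{M_i>-1\}].
$$

Note that $\|u_i\|,\|v_i\|\le1$. Each cost is convex in its player's means. With $\Pi$ the projection onto $\mathcal X$, the equilibria are therefore the solutions of

$$
\rho_l w=\sum_i y_i(\alpha_i x_i+\sigma u_i),\qquad \sum_i y_i\alpha_i=0, \tag{1}
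$$

$$
x_i=\Pi\big(\hat x_i-y_i(\beta_i w+\sigma v_i)/\rho_d\big). \tag{2}
$$

For $\sigma=0$ the same equations hold with subgradient multipliers $\alpha_i,\beta_i\in[0,1]$. In that case $\alpha_i=1$ if $m_i<1$ and $\alpha_i=0$ if $m_i>1$. Likewise, $\beta_i=1$ if $m_i>-1$ and $\beta_i=0$ if $m_i<-1$. Identical samples have the same best response, and by averaging we may give them the same multipliers.

To construct equilibria, we will assign closed intervals $I_i\subseteq[0,1]$ to some samples, and set $I_i=[0,1]$ for the others. Let $\bar\beta_i$ be the point of $I_i$ nearest to $\beta_i$. A *clamped profile* is a solution of (1)–(2) with $\bar\beta_i$ in place of $\beta_i$. It is an equilibrium whenever $\beta_i\in I_i$ for all $i$. Conversely, every equilibrium is a clamped profile with all $I_i=[0,1]$.

**Error terms.** Each construction comes with a number $R\ge2$. It bounds $n$, $k$, $\rho_l^{\pm1}$, $\rho_d^{\pm1}$, the norms $\|\hat x_i\|$, and the constants of the construction and their reciprocals. We assume $0\le\sigma\le\sigma_0$. With $K$ denoting an absolute constant, a quantity is

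- *bounded* if its size is at most $R^K$;
- *noticeable* if it is at least $R^{-K}$;
- *negligible* if its size is at most $R^K\sigma_0^{1/K}$.

The symbols $\approx$ and $\lesssim$ denote equality and inequality up to a negligible additive term. Only finitely many constants $K$ occur in the proofs. We can thus fix an absolute constant $K_0$ such that, for $\sigma_0=R^{-K_0}$, each negligible quantity below is smaller than each noticeable one.

**A priori bounds.** In a clamped profile, (2) gives $\|x_i-\hat x_i\|\le(\|w\|+\sigma)/\rho_d$. By (1), the pair $(w,b)$ is a best response. Comparing it with $(0,0)$ and using Jensen's inequality yields

$$
\frac{\rho_l}{2}\|w\|^2+\sum_i[1-m_i]_+\le n+\sigma\sum_i\big(1+\|x_i\|+\sigma\sqrt k\big).
$$

Since both labels occur, it follows that

$$
\|w\|^2\le 4n/\rho_l,\qquad b\text{ and all }x_i\text{ are bounded.} \tag{3}
$$

The same argument applies when all means are also confined to a box of radius $R^K$, for large $K$. Such a box never binds, so by convexity it leaves the set of equilibria unchanged.

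On the event $M_i<1$ we have $m_i-1\le\sigma|g_0+Y_i|$. Taking expectations, and treating the other three events alike, gives

$$
\alpha_i(m_i-1),\quad(1-\alpha_i)(1-m_i),\quad\beta_i(-1-m_i),\quad(1-\beta_i)(1+m_i)\ \lesssim\ 0. \tag{4}
$$

We often use (4) without comment. For example, a margin noticeably below 1 forces $\alpha_i\approx1$, and $\alpha_i\approx1/2$ forces $m_i\approx1$. Combining the second and fourth bounds also gives $(1-\alpha_i)(1-\beta_i)\approx0$.

### C. Existence of a clamped profile

**Lemma 2.** *If $0<\sigma\le\sigma_0$, a clamped profile exists for every choice of the intervals $I_i$.*

*Proof.* Consider the compact convex set of tuples $(x_i)\in\mathcal X^n$ with

$$
\|x_i-\hat x_i\|\le\big(\sqrt{4n/\rho_l}+1\big)/\rho_d .
$$

Against such a tuple, the learner's cost is coercive. It is also strictly convex: the regularizer handles every direction that changes $w$, and the noise $g_0$ handles the direction of $b$. The best response is therefore unique and continuous in the tuple. The comparison above shows that it satisfies $\|w\|^2\le4n/\rho_l$.

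Map the tuple to the clamped right-hand side of (2), evaluated at this best response. This is a continuous map of the set into itself, and Brouwer's theorem gives a fixed point. ∎

In particular, an equilibrium exists. The costs are continuous in $\sigma$, so by (3), equilibria with $\sigma\downarrow0$ have a subsequence converging to an equilibrium for $\sigma=0$.

### D. Comparing two equilibria

Approximate calculations can show that two equilibria are close. The next lemma will let us show that they coincide. Let $\Delta$ denote the difference between two equilibria, and put

$$
E=\|\Delta w\|+|\Delta b|+\sum_i\big(\|\Delta x_i\|+|\Delta\alpha_i|\big).
$$

Write $\doteq$ for equality up to a negligible multiple of $E$. Thus $E\doteq0$ implies $E=0$.

**Lemma 3.** *Let $P$ be a set of samples. Suppose that in both equilibria:*

1. *every $m_i$ is noticeably far from $-1$, on the same side in both;*
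2. *for $i\notin P$, $m_i$ is noticeably far from $1$, on the same side in both;*
3. *for $i\in P$, $\alpha_i\in[1/3,2/3]$.*

*Then $\Delta\beta_i$, $\sigma\Delta u_i$ and $\sigma\Delta v_i$ are $\doteq0$ for every $i$. Moreover, $\Delta\alpha_i\doteq0$ for $i\notin P$, and $\Delta m_i\doteq0$ for $i\in P$.*

*Proof.* For $\sigma=0$ all these differences vanish. Let $\sigma>0$, fix $i$, and let $\Phi$ be the standard normal distribution function. For $A\in\{1,g,g'\}$, set

$$
\Psi_A(t,w,x_i)=\mathbb E[A\,\Phi(t-y_iY_i)].
$$

At $t=(1-m_i)/\sigma$ we have $\alpha_i=\Psi_1$ and $u_i=\Psi_{g'}$. At $t=(-1-m_i)/\sigma$ we have $\beta_i=1-\Psi_1$ and $v_i=-\Psi_g$.

The fourth moment of $Y_i$ is bounded, so

$$
\mathbb E\,\Phi'(t-y_iY_i)^2\le\Phi'(t/2)^2+\Pr(|Y_i|>|t|/2)\le R^K/(1+t^4).
$$

By Cauchy–Schwarz, every first derivative of $\Psi_A$ is at most a bounded multiple of $1/(1+t^2)$.

Under hypothesis 1 or 2, the relevant $t$ satisfies $|t|\ge R^{-K}/\sigma$ on the whole segment between the two triples $(t,w,x_i)$. Also $|\Delta t|\le R^KE/\sigma$. Hence $\Delta\Psi_A$ is at most a bounded multiple of $\sigma E$. This proves the claims about $\beta_i$ and $v_i$, and those about $\alpha_i$ and $u_i$ for $i\notin P$.

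Now let $i\in P$ and $t=(1-m_i)/\sigma$. Dropping $\sigma G$ from $Y_i$ changes $\Psi_1$ and $\partial_t\Psi_1$ by at most $\sigma\sqrt k$. It turns $\Psi_1$ into $\Phi(t/\varsigma)$, where $\varsigma^2=1+\|x_i\|^2+\|w\|^2$. Hypothesis 3 thus gives $|t|\le\varsigma$ in each equilibrium.

Fix $(w,x_i)$ at the equilibrium with the larger $\varsigma$. Both values of $t$ lie in $[-\varsigma,\varsigma]$, where $\partial_t\Psi_1$ is noticeable. Therefore

$$
|\Delta t|\le R^K\big(|\Delta\alpha_i|+\|\Delta w\|+\|\Delta x_i\|\big)\le R^KE .
$$

It follows that $\Delta m_i=-\sigma\Delta t\doteq0$ and $\sigma\Delta u_i\doteq0$. ∎

## III. Games with Normalized Features

Throughout, $F$ is a formula in conjunctive normal form, with $p\ge1$ variables and $q\ge0$ nonempty clauses.

**Theorem 1.** *Given $F$ and positive rationals $\rho_l,\rho_d$, one can construct in polynomial time a training set of $n=16p+4q+3$ samples in the unit cube and a rational $\sigma_0>0$. The number $1/\sigma_0$ is at most polynomial in $n,\rho_l^{\pm1},\rho_d^{\pm1}$. The SVM has a unique solution, and for every $\sigma\in[0,\sigma_0]$ the normalized game has*

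1. *exactly one equilibrium if $F$ is unsatisfiable;*
2. *at least as many equilibria as $F$ has satisfying assignments.*

The idea is that attacking a sample lowers the weights of the features it contains. Another sample that relies on one of those features may then evade detection with no manipulation. Attacks thus inhibit one another, and the pattern of inhibition can be any directed graph.

### A. Encoding a directed graph

Take a loopless directed graph on $\{1,\dots,r\}$, with in-degrees $d_j$. Put $n=2r+3$ and $\Gamma=\kappa+r+1$. Let $\tau$ be the largest power of $1/2$ such that

$$
40\Gamma\tau(1+n/\kappa)\le\tfrac14\min(1,\rho_l/n), \tag{5}
$$

and set $\varepsilon=\tau/(20\Gamma)$ and $h=20(\Gamma+3/2)\tau$. With coordinate vectors $e_0,\dots,e_r$, the training set is as follows.

| Sample | Label | Position |
|---|---|---|
| anchor | $+1$ | $(\Gamma+1)\tau e_0$ |
| sensor $j$, for $1\le j\le r$ | $+1$ | $he_j+\varepsilon\sum_{j\to j'}e_{j'}$ |
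| twin $j$, for $1\le j\le r$ | $-1$ | $(h+\varepsilon d_j-\Gamma\varepsilon)e_j$ |
| two pins | $-1$ | $0$ |

All features are nonnegative, and all norms are at most $D=40\Gamma\tau\le1/4$. We can take $R$ polynomial in $n,\rho_l^{\pm1},\rho_d^{\pm1}$. Observe that

$$
\sum_i y_i\hat x_i=(\Gamma+1)\tau e_0+\Gamma\varepsilon\sum_{j\ge1}e_j . \tag{6}
$$

We index the sensors by their nodes, and define their *loads* by $B_j=\bar\beta_j+\sum_{j'\to j}\bar\beta_{j'}$.

**Lemma 4.** *Consider a clamped profile in which only sensors are clamped.*

1. *The pins have $\alpha_i\approx1/2$, and all other margins are noticeably below $1$.*
2. *All margins other than those of the sensors are noticeably above $-1$.*
3. *For $j\ge1$, we have $w_j\approx\rho_d\Gamma\varepsilon/(\Gamma+B_j)$.*
4. *The margin of sensor $j$ is noticeably above $-1$ if $B_j\le1.4$, and noticeably below $-1$ if $B_j\ge1.6$.*

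*Proof.* **The bias.** Projection onto the cube is monotone in each coordinate, so $y_iw\cdot(x_i-\hat x_i)\lesssim0$. Multiplying the first equation of (1) by $w$ gives $\rho_l\|w\|^2\lesssim nD\|w\|$. By (5) and (2), we get $\|w\|\lesssim1/4$ and $\|x_i\|\lesssim1/4$. In particular, the upper faces of the cube are never reached.

If $b\ge-1/2$, all $r+2$ negative samples have $\alpha_i\approx1$. This contradicts $\sum_iy_i\alpha_i=0$, because there are only $r+1$ positive samples. Hence $b<-1/2$. The positive samples then have margins below 0, so $\alpha_i\approx1$. The negative samples have margins above 0, so $\beta_i\approx1$, and their $\alpha_i$ sum to approximately $r+1$.

**The weights.** Put $\nu=w/\rho_d$. By (2), coordinate by coordinate, $x_i\approx[\hat x_i-\bar\beta_i\nu]_+$ for positive samples and $x_i\approx[\hat x_i+\nu]_+$ for negative ones. Substituting in (1) gives

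$$
\kappa\nu_j+2(r+1)[\nu_j]_+\gtrsim\sum_iy_i\hat x_{ij}.
$$

By (6), every $\nu_j$ is noticeable. Each twin thus has a margin noticeably below that of the pins.

The twins contribute at most $r$ to the sum of the negative samples' multipliers. The pins therefore have $\alpha_i\gtrsim1/2$, and so their margin is $\lesssim1$. It follows that the twins have $\alpha_i\approx1$ and the pins have $\alpha_i\approx1/2$. This proves item 1.

The pins now have margin $\approx1$, which means $b\approx-1-\rho_d\|\nu\|^2$. For every positive sample, then,

$$
m_i+1\approx\rho_d\big(\nu\cdot x_i-\|\nu\|^2\big). \tag{7}
$$

Equation (1) becomes

$$
\Gamma\nu\approx\sum_{i\text{ positive}}x_i-\sum_{i\text{ twin}}\hat x_i .
$$

Since $x_i\lesssim\hat x_i$ for positive samples, (6) gives $\nu_0\lesssim(\Gamma+1)\tau/\Gamma$ and $\nu_j\lesssim\varepsilon$ for $j\ge1$. So each nonzero feature of a positive sample becomes $x_{ij}\approx\hat x_{ij}-\bar\beta_i\nu_j$, while its zero features stay $\approx0$. This yields $(\Gamma+B_j)\nu_j\approx\Gamma\varepsilon$, which is item 3.

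**The anchor.** In coordinate 0, the same equation gives $\nu_0\gtrsim\tau$ and places the anchor at approximately $\Gamma\nu_0e_0$. By (7), its margin exceeds $-1$ by $\gtrsim\rho_d((\Gamma-1)\tau^2-r\varepsilon^2)$, which is noticeable. This completes item 2. The anchor therefore has $\beta_i\approx1$, and $\nu_0\approx\tau$.

**The sensors.** For sensor $j$, we obtain

$$
\nu\cdot x_j-\|\nu\|^2\approx h\nu_j-\tau^2+\delta_j\approx\tau^2\,\frac{3/2-B_j}{\Gamma+B_j}+\delta_j ,
$$

where

$$
\delta_j=-\bar\beta_j\nu_j^2+\sum_{j\to j'}\nu_{j'}(\varepsilon-\bar\beta_j\nu_{j'})-\sum_{j'\ge1}\nu_{j'}^2 .
$$

We have $|\delta_j|\lesssim(r+1)\varepsilon^2\le\tau^2/(400\Gamma)$. Since $B_j\le\Gamma$, the main term has size at least $\tau^2/(20\Gamma)$ whenever $|B_j-3/2|\ge0.1$. Item 4 follows from (7). ∎

### B. Encoding a formula

*Proof of Theorem 1.* Create a vertex for each of the $2p$ literals $l$, a *guard* $l^*$ for each literal, and a vertex for each clause. Add the following arcs:

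- from each literal to its guard, to its negation, and to the clauses containing it;
- from each guard to its literal;
- from every clause to every literal.

Replace every vertex by two copies, and every arc by the four arcs between copies. Apply the construction to this graph, which has $r=8p+2q$ nodes.

**The SVM.** Take $w=\sum_iy_i\hat x_i/\rho_l$ and $b=-1$. By (5) and (6), the pins have margin 1 and all other margins are below 1. Multipliers $1/2$ on the pins and 1 elsewhere satisfy the optimality conditions. This solution is therefore unique.

**Satisfying assignments.** Given one, let $\mathcal A$ consist of the true literals and the guards of the false literals. No arc joins two vertices of $\mathcal A$, and every other vertex receives an arc from $\mathcal A$.

For $\sigma>0$, clamp the copies of vertices in $\mathcal A$ to $[0.9,1]$, and the other sensors to $[0,1/(10r)]$. Lemma 2 provides a clamped profile. Its loads are at most $1.1$ on $\mathcal A$ and at least $1.8$ elsewhere. By Lemma 4, $\beta_j\approx1$ on $\mathcal A$ and $\beta_j\approx0$ elsewhere. No clamp is active, so the profile is an equilibrium.

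By item 3 of Lemma 4, different assignments give noticeably different weights. They remain different in the limit $\sigma\downarrow0$.

**Unsatisfiable formulas.** Consider any equilibrium. Let $t_v\in[0,2]$ be the sum of $\beta_j$ over the two copies of vertex $v$, and let $J_v=\sum_{v'\to v}t_{v'}$. Lemma 4 implies

$$
\min(2,\ 2.8-2J_v)\ \lesssim\ t_v\ \lesssim\ [3.2-2J_v]_+ . \tag{8}
$$

Call a literal $l$ *on* if $J_l<1.6$. A literal that is not on has $t_l\approx0$.

Suppose that some literal is on. Every clause $C$ then has $t_C<1.6$, so $J_C\gtrsim0.6$ by (8). Hence every clause contains a literal that is on.

If $l$ is on, we also have $t_{l^*}<1.6$, so $t_{l^*}\gtrsim2.8-2t_l$. The upper bound in (8) then gives

$$
t_l\lesssim3.2-2(2.8-2t_l)-2t_{\neg l},\qquad\text{that is,}\qquad3t_l\gtrsim2.4+2t_{\neg l}.
$$

If $\neg l$ were on too, adding the two inequalities would give $t_l+t_{\neg l}\gtrsim4.8$, which is impossible. The literals that are on are thus consistent, and they satisfy $F$.

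If $F$ is unsatisfiable, no literal is on. Guards and clauses then have loads $\lesssim1$, hence $\beta_j\approx1$, and literals have loads $\gtrsim2$. Any two equilibria therefore satisfy the hypotheses of Lemma 3, with $P$ the two pins.

The pins have equal multipliers, so the second equation of (1) gives $\Delta\alpha_i\doteq0$ for all $i$. By (2), $y_i\Delta x_i\doteq-D_i\Delta w$ for diagonal matrices $D_i$ with entries in $[0,1/\rho_d]$. The first equation of (1) now reads

$$
\Big(\rho_lI+\sum_i\alpha_iD_i\Big)\Delta w\doteq0 .
$$

Thus $\Delta w\doteq0$ and $\Delta x_i\doteq0$. A pin's margin then gives $\Delta b\doteq0$. Hence $E=0$, and the equilibrium is unique. ∎

## IV. Games without Constraints

The previous construction relies on the faces of the cube. In the free game, every sample simply moves parallel to $w$, up to a negligible term. One might expect this rigidity to restore uniqueness, but it does not.

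**Theorem 2.** *Given $F$ and positive rationals $\rho_l,\rho_d$, one can construct in polynomial time a training set of $n=p+q+5$ samples, a list of $p$ test points, and a rational $\sigma_0>0$. The features and $1/\sigma_0$ have polynomially many bits, and may be exponentially large. The SVM has a unique solution, and for every $\sigma\in[0,\sigma_0]$ the free game has the following properties.*

1. *If $F$ is unsatisfiable, there is exactly one equilibrium.*
2. *At every equilibrium, the mean score of every test point has absolute value at least 1.*
3. *Every satisfying assignment of $F$ is the sign pattern of these $p$ scores at some equilibrium.*

Here the attack acts as extra regularization, in an amount that depends on how far one sample, the *sensor*, is moved. We make the SVM evaluate a circuit on its own regularization parameter. The circuit's output then determines the sensor's margin, which closes the loop.

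### A. The circuit

For $\beta\in[0,1]$, put

$$
t(\beta)=\frac1{\kappa+2+\beta},\qquad T_1=(\kappa+3)\big(1-(\kappa+2)t(\beta)\big)=\frac{(\kappa+3)\beta}{\kappa+2+\beta}.
$$

The map $\beta\mapsto T_1$ is an increasing bijection of $[0,1]$, with $\beta\le T_1\le3\beta/2$. Iterate the tent map:

$$
T_{j+1}=2T_j-4[T_j-\tfrac12]_+,\qquad j=1,\dots,p+1 .
$$

Give the $j$th variable the value $V=[T_j-\frac12]_+$. Give its negation the value $V=[T_j-\frac12]_+-(T_j-\frac12)=[\frac12-T_j]_+$. Define

$$
U_C=\Big[1-2^{p+2}\sum_{l\in C}V(l)\Big]_+,\qquad H(\beta)=T_{p+2}-\tfrac12-\sum_CU_C .
$$

Divide the range of $T_1$ into $2^p$ equal closed *cells*, and let $d$ be the distance from $T_1$ to the nearest cell endpoint. The tent map sends each half of $[0,1]$ linearly onto $[0,1]$. By induction, the signs of $T_j-\frac12$ for $j\le p$ are constant inside each cell, and they match the cells bijectively with the assignments. Also $|T_j-\frac12|\ge d$ for $j\le p$, and $T_{p+2}=2^{p+1}d$. Consequently:

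- **(a)** $H=1/2$ at the midpoint of a satisfying cell.
- **(b)** $H\le-1/2$ at every cell endpoint, and throughout every nonsatisfying cell.
- **(c)** If $H>-1/4$, then $|T_j-\frac12|\ge2^{-p-3}$ for all $j\le p$.

The computation uses $p+1+q$ positive parts. With $k=p+q+3$, we can write it as

$$
z_0=1,\qquad z_1=t,\qquad z_j=[L_j(z_0,\dots,z_{j-1})]_+\quad(2\le j<k),
$$

with output $L_{\rm out}(z)$. Here the $L_j$ and $L_{\rm out}$ are linear forms whose coefficients have polynomially many bits. Let $Z(t)$ be the vector computed on input $t$, so that $H(\beta)=L_{\rm out}(Z(t(\beta)))$.

At $\beta=0$, each tent gate has argument $-1/2$. Each clause gate has argument either 1 or at most $-1$. In the former case, we rewrite the gate using $[a]_+=a+[-a]_+$. We may thus assume:

- **(d)** $L_j(Z(t(0)))\le-1/2$ for every gate $j$.

### B. Evaluating the circuit with an SVM

Let $\varepsilon_j=\varepsilon^{j+1}$ and $f_j=e_j/\varepsilon_j$, for $0\le j<k$. Write the weights as $w_j=\varepsilon_jz_j$. For a linear form $L$, let $L(f)$ be the vector obtained by substituting $f_j$ for $z_j$, so that $w\cdot L(f)=L(z)$. The training set is as follows.

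| Sample | Label | Position |
|---|---|---|
| negative pin | $-1$ | $0$ |
| positive pin | $+1$ | $2f_0$ |
| gate $j$, for $2\le j<k$ | $+1$ | $2f_0+f_j-L_j(f)$ |
| sensor $S$ | $+1$ | $\zeta L_{\rm out}(f)$ |
| twin | $-1$ | $f_0+\zeta L_{\rm out}(f)-(\varepsilon_1^2/\rho_d)f_1$ |

In this section, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ in the bit length of $(F,\rho_l,\rho_d)$. These factors do not depend on $\varepsilon$ or $\sigma$. On $[0,1/\kappa]$, the map $Z$ has size and Lipschitz constant $O(1)$.

We choose the constants in the following order.

1. Choose a rational $\zeta\in(0,1)$ with $1/\zeta=O(1)$ and $\zeta|L_{\rm out}(Z(t))|\le1/4$ on $[0,1/\kappa]$.
2. Choose $\varepsilon=2^{-\mathrm{poly}}$ so that every $O(\varepsilon)$ or $O(\varepsilon^2)$ term below is smaller than $\zeta/100$.
3. Choose $R=2^{\mathrm{poly}}$ as in Sect. II-B, larger than all the hidden factors and all $1/\varepsilon_j$. This determines $\sigma_0$, and negligible terms are then at most $\varepsilon^2$.

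**Lemma 5.** *Let $\rho_l\le\Lambda\le(\rho_l+n/\rho_d)(1+4n/\kappa)$. The SVM with $\Lambda$ in place of $\rho_l$ has a unique solution, which satisfies*

$$
b^*=-1,\qquad z^*=Z\big(1/(\rho_d\Lambda)\big)+O(\varepsilon^2).
$$

*Its multipliers are 1 for the sensor and the twin, $\frac12+O(\varepsilon^2)$ for the pins, and $O(\varepsilon^2)$ for the gates.*

*Proof.* Minimize

$$
\frac\Lambda2\sum_{j\ge1}\varepsilon_j^2z_j^2-\frac{\varepsilon_1^2z_1}{\rho_d}\qquad\text{subject to}\qquad z_0=1,\quad z_j\ge L_j(z)\ \ (j\ge2).
$$

This problem is feasible and strongly convex. Let $\alpha_j\ge0$ be its multipliers, and let $a_{ij}$ be the coefficient of $z_j$ in $L_i$. Stationarity reads

$$
\Lambda\varepsilon_1^2z_1=\frac{\varepsilon_1^2}{\rho_d}-\sum_{i\ge2}a_{i1}\alpha_i,\qquad\Lambda\varepsilon_j^2z_j=\alpha_j-\sum_{i>j}a_{ij}\alpha_i\quad(j\ge2). \tag{9}
$$

Put $N=\max_j|z_j|$. Backward substitution in (9) gives $\alpha_j=O(\varepsilon_j^2N)$. Hence, for $j\ge1$,

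$$
\delta_j:=-\frac1{\Lambda\varepsilon_j^2}\sum_{i>j}a_{ij}\alpha_i=O(\varepsilon^2N).
$$

By (9) and complementary slackness,

$$
z_1=\frac1{\rho_d\Lambda}+\delta_1,\qquad z_j=\max(\delta_j,L_j(z))\quad(j\ge2).
$$

Forward substitution gives $z=Z(1/(\rho_d\Lambda))+O(\varepsilon^2N)$. Thus $N\le O(1)+N/2$. So $N=O(1)$, and the error is $O(\varepsilon^2)$.

Now set $b=-1$, and give the sensor and the twin multiplier 1. Define the multipliers $\alpha_\pm$ of the pins by

$$
\Lambda\varepsilon_0^2z_0=2\alpha_+-1+\sum_{j\ge2}(2-a_{j0})\alpha_j,\qquad\alpha_-=\alpha_++\sum_{j\ge2}\alpha_j . \tag{10}
$$

Then $\alpha_\pm=\frac12+O(\varepsilon^2)$. The terms $\zeta L_{\rm out}(f)$ of the sensor and the twin cancel, so (9)–(10) are exactly the stationarity equations of the SVM.

The pins have margin 1. Gate $j$ has margin $1+z_j-L_j(z)\ge1$, with equality if $\alpha_j>0$. The sensor's margin lies in $(-\frac32,-\frac12)$, and the twin's lies in $(-\frac12,\frac12)$. All optimality conditions therefore hold. The solution is unique because $0<\alpha_+<1$. ∎

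### C. From the SVM to the game

**Lemma 6.** *In a clamped profile in which only the sensor is clamped,*

$$
z=Z(t(\bar\beta_S))+O(\varepsilon^2),\qquad b=-1+O(\varepsilon^2),\qquad\alpha_\pm=\tfrac12+O(\varepsilon^2).
$$

*Moreover, $m_i=y_i(w\cdot\hat x_i+b)+O(\varepsilon^2)$ for all $i$. In particular,*

$$
m_S=-1+\zeta H(\bar\beta_S)+O(\varepsilon^2). \tag{11}
$$

*Proof.* Put

$$
s=\frac{\|w\|^2}{\rho_d},\qquad\lambda=\rho_l+\frac1{\rho_d}\sum_i\alpha_i\bar\beta_i,\qquad\Lambda=\lambda(1+s).
$$

By (3), $\Lambda$ is in the range of Lemma 5. We mark the corresponding solution, its margins and its multipliers with a star.

Let $(\tilde w,\tilde b)=(w,b)/(1+s)$ and $\tilde m_i=y_i(\tilde w\cdot\hat x_i+\tilde b)$. Since $x_i\approx\hat x_i-y_i\bar\beta_iw/\rho_d$, equation (1) and the definition of $m_i$ give

$$
\Lambda\tilde w\approx\sum_iy_i\alpha_i\hat x_i,\qquad(1+s)(\tilde m_i-1)\approx m_i-1-(1-\bar\beta_i)s. \tag{12}
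$$

Subtract the SVM's stationarity equation, and use $\sum_iy_i\alpha_i=\sum_iy_i\alpha_i^*=0$. This gives

$$
\Lambda\|\tilde w-w^*\|^2\approx\sum_i(\alpha_i-\alpha_i^*)(\tilde m_i-m_i^*). \tag{13}
$$

For $i\ne S$, the $i$th summand equals

$$
(1-\alpha_i^*)\alpha_i(\tilde m_i-1)+\alpha_i^*(1-\alpha_i)(1-\tilde m_i)+(\alpha_i-\alpha_i^*)(1-m_i^*).
$$

The first two terms are $\lesssim0$, by (4), (12) and $(1-\alpha_i)(1-\beta_i)\approx0$. The third is at most 0 by the SVM's optimality conditions.

For the sensor, the summand is $(1-\alpha_S)(m_S^*-\tilde m_S)$. This is $\lesssim0$ as well, because $m_S^*<0$, $(1+s)\tilde m_S\gtrsim m_S$, and $(1-\alpha_S)m_S\gtrsim0$.

The left side of (13) is nonnegative. Hence $\tilde w\approx w^*$, and every term just considered is negligible. For the positive pin, $\alpha_+^*$ is close to $1/2$, so its first two terms give $\tilde m_+\approx1$. Therefore $\tilde b\approx b^*$.

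Since $\|w^*\|=O(\varepsilon)$ and $1+s=O(1)$, we obtain $s=O(\varepsilon^2)$. This proves the claims about $b$ and $m_i$, and shows that $m_i=m_i^*+O(\varepsilon^2)$. The sensor and the twin thus have $\alpha_i\approx1$, and every sample but the sensor has $\beta_i\approx1$.

By (12) and (1), the remaining multipliers satisfy (9)–(10) at $z^*$, up to negligible errors. That system is triangular in the multipliers, with inverse of size $O(1)$, so $\alpha_i\approx\alpha_i^*$. Finally,

$$
\rho_d\Lambda=\Big(\kappa+\sum_i\alpha_i\bar\beta_i\Big)(1+s)=\kappa+2+\bar\beta_S+O(\varepsilon^2).
$$

Lemma 5 and the Lipschitz bound on $Z$ now give the claim about $z$. ∎

### D. The equilibria

*Proof of Theorem 2.* Uniqueness of the SVM solution is Lemma 5 with $\Lambda=\rho_l$.

**The test points.** Regard $T_j$ as a linear form in $z$. The $j$th test point is $f_0+2^{p+4}(T_j(f)-f_0/2)$. By Lemma 6, its mean score at an equilibrium is $2^{p+4}(T_j-\frac12)+O(\varepsilon^2)$, with $T_j$ evaluated at $\beta_S$.

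If $H(\beta_S)>-1/4$, item 2 follows from (c). Otherwise, (11) puts $m_S$ noticeably below $-1$. Then $\beta_S\approx0$ and $T_j\approx0$, so item 2 holds again.

**Satisfying assignments.** Let $\sigma>0$ and take a satisfying cell. Let $\beta^-$ and $\beta^+$ correspond to its midpoint and its right endpoint. Both $1-\beta^-$ and $\beta^+$ are noticeable. Clamp the sensor to $[\beta^-,\beta^+]$ and apply Lemma 2.

- If $\beta_S<\beta^-$, then $\bar\beta_S=\beta^-$. By (a) and (11), $\beta_S\approx1$, a contradiction.
- If $\beta_S>\beta^+$, then $\bar\beta_S=\beta^+$. By (b) and (11), $\beta_S\approx0$, a contradiction.

The profile is thus an equilibrium with $T_1$ in the chosen cell, and its test scores have the required signs. By item 2, these signs survive the limit $\sigma\downarrow0$. This proves item 3.

**Unsatisfiable formulas.** By (b) and (11), every equilibrium has $m_S$ noticeably below $-1$, so $\beta_S\approx0$. By (d) and Lemma 6, all gate margins then exceed $5/4$. The twin's margin lies in $(-\frac12,\frac12)$, and the pins' multipliers lie in $[\frac13,\frac23]$. Any two equilibria therefore satisfy the hypotheses of Lemma 3, with $P$ the two pins.

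Mark the second equilibrium with a prime, and put $\xi=x'_+-x'_-$. From (1) and (2),

$$
\Delta x_i\doteq-y_i\beta_i\Delta w/\rho_d,\qquad\Delta\alpha_-\doteq\Delta\alpha_+,\qquad\lambda\Delta w\doteq\Delta\alpha_+\,\xi .
$$

Since $m_++m_-=w\cdot(x_+-x_-)$, Lemma 3 also gives

$$
\Delta w\cdot\big(\xi-(\beta_++\beta_-)w/\rho_d\big)\doteq0 .
$$

Both $\xi$ and the vector in parentheses equal $2e_0/\varepsilon+O(\varepsilon)$, so their inner product exceeds 1. Hence $\Delta\alpha_+\doteq0$. It follows in turn that $\Delta w$, $\Delta x_i$ and $\Delta b$ are $\doteq0$. Thus $E=0$, which proves item 1. ∎

## V. Matching Upper Bounds at Zero Variance

At $\sigma=0$, the free game reduces to a static prediction game with hinge losses. In this case, Theorem 2 has the right complexity class and the right order of growth.

We use two results from real algebraic geometry.

- **Milnor [5].** The common real zero set of polynomials of degree at most 2 in $N$ variables has at most $2\cdot3^{N-1}$ connected components.
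- **Grigoriev and Pasechnik [6].** Given a fixed number of rational quadratic equations in any number of variables, one can compute in polynomial time a set of points meeting every connected component of their real zero set. The points are given by real univariate representations, so rational linear inequalities can be tested on them in polynomial time.

**Theorem 3.** *Fix positive rationals $\rho_l,\rho_d$, and consider free games with $\sigma=0$.*

1. *For $n\ge6$ samples, the largest possible number of connected components of the set of equilibria lies between $2^{n-5}$ and $2^{O(n)}$.*
2. *Deciding whether a rational training set has a unique equilibrium is coNP-complete.*

*Proof.* Apply Theorem 2 to the formula with no clauses. All $2^{n-5}$ sign patterns occur, and by item 2 of that theorem the pattern is constant on each component. For hardness, add an unused variable to $F$, so that satisfiability yields at least two equilibria.

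**A quadratic description.** Let $s$ and $\lambda$ be as in Lemma 6. Introduce the variables $\omega=1/\lambda$, $a_i=\omega\alpha_i$ and $\gamma_i=s\beta_i$. The quantities

$$
w=\sum_iy_ia_i\hat x_i,\qquad m_i=y_i(w\cdot\hat x_i+b)-\gamma_i
$$

are linear in $(a,\gamma,b)$. Every equilibrium satisfies the linear constraints

$$
\sum_iy_ia_i=0,\qquad0\le a_i\le\omega,\qquad0\le\gamma_i\le s,\qquad\omega\ge\frac1{\rho_l+n/\rho_d},
$$

the two quadratic equations

$$
\|w\|^2=\rho_ds,\qquad s=\rho_l\omega s+\frac1{\rho_d}\sum_ia_i\gamma_i, \tag{14}
$$

and the conditions

$$
a_i(1-m_i),\quad(\omega-a_i)(m_i-1),\quad\gamma_i(m_i+1),\quad(s-\gamma_i)(-1-m_i)\ \ge\ 0. \tag{15}
$$

Conversely, every solution gives an equilibrium. Take $\alpha_i=a_i/\omega$. If $s>0$, take $\beta_i=\gamma_i/s$ and define $x_i$ by (2). The second equation of (14) then gives $1/\omega=\lambda$, and (1) follows. If $s=0$, then $w=0$, and $x_i=\hat x_i$ satisfies (1)–(2).

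The data generator's best response is unique and continuous in $(w,b)$. The set of equilibria is therefore a continuous image of this solution set.

**Counting components.** Turn each inequality into an equation by subtracting a squared slack variable. The result is a quadratic system in $O(n)$ variables. Milnor's bound proves item 1.

**Certifying non-uniqueness.** In each condition of (15), the first factor is already nonnegative. The condition thus says that the first factor is zero or the second is nonnegative, and both alternatives are linear.

Take two copies of the system. Guess one alternative for each condition, and guess a coordinate $\theta$ of $(w,b)$ in which the copies differ. Express the difference by $(\theta-\theta')\chi=1$, with a new variable $\chi$. It remains to certify that a polyhedron $\mathcal P$ meets the zero set $\mathcal V$ of five quadratic equations.

Suppose that it does. Choose a point of $\mathcal P\cap\mathcal V$ with a maximal set of tight inequalities. Let $\mathcal L$ be the affine space defined by these and by the equations of $\mathcal P$. The component of $\mathcal L\cap\mathcal V$ through this point lies in $\mathcal P$. Indeed, the component is path-connected, and a path leaving $\mathcal P$ would first make another inequality tight, contradicting maximality.

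The verifier guesses the tight set, parametrizes $\mathcal L$, runs the algorithm of [6], and accepts if one of the computed points lies in $\mathcal P$. Non-uniqueness is therefore in NP. An equilibrium always exists by Sect. II-C, so uniqueness is in coNP. ∎

## VI. Discussion

**Uniqueness of the SVM does not suffice.** With no clauses, Theorem 2 gives $2^{n-5}$ equilibria whose mean classifiers label $n-5$ test points in every possible way. Theorem 1 gives $2^{(n-3)/16}$ equilibria on normalized data. In both cases the SVM solution is unique, and for $\sigma>0$ so is every best response. Raising $\rho_l$ and $\rho_d$ does not help if they are fixed before the data and the floor. This is consistent with [1, Lem. 1], whose threshold depends on both.

**Neither does generic or separable data.** In Lemma 6, the training set enters the game only through (3) and the relation $x_i\approx\hat x_i-y_i\bar\beta_iw/\rho_d$. Items 2 and 3 of Theorem 2 therefore survive appending a zero feature and then moving every sample by at most $\sigma_0$. There are then $n-1$ features. Almost every such perturbation makes the samples affinely independent, and hence linearly separable.

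**Tight conditions cannot be checked efficiently.** A necessary and sufficient condition with polynomial-time verifiable certificates would place unsatisfiability in NP. This holds already for normalized games with a positive, inverse-polynomial floor.

Padding $F$ with unused variables gives more. It is NP-hard to distinguish one equilibrium from at least $2^{n/17}$ in normalized games. In free games, the same holds with $2^{(1-\eta)n}$, for any fixed $\eta\in(0,1)$.

**Existence does not imply monotonicity.** Sect. II-D of [1] asserts that the hypotheses of its existence theorem make the pseudo-gradient monotone, and infers that extragradient descent converges. A continuous monotone variational inequality on a closed convex set has a convex solution set [7].

For $\sigma>0$, the exact games of Theorem 2, restricted to large boxes, satisfy those hypotheses. Their equilibrium sets are disconnected as soon as $F$ has two satisfying assignments. Their pseudo-gradients are therefore not monotone under any positive weighting of the players. This invalidates that convergence argument, although we do not prove that the algorithm diverges.

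**Limitations.** These are worst-case instances, and the floor shrinks as they grow. In Theorem 1, the equilibria we construct attack different sets of samples, but their weights are only an inverse-polynomial distance apart. Their mean classifiers also assign the same label to all training samples. Theorem 2 gives sharply different predictions, but needs exponential scales. Neither result contradicts the empirical findings of [1].

## VII. Related Work

The closest results are the sufficient conditions for uniqueness in [1], [2]. Balcan et al. [8] study equilibria of a different, zero-sum robustness game for linear classifiers. We know of no earlier exponential lower bound on the number of equilibria of the SVM prediction game, and of no earlier hardness result for their uniqueness.

For bimatrix games, hardness of uniqueness is due to Gilboa and Zemel [9]. The pattern of one default equilibrium together with one for each satisfying assignment follows Conitzer and Sandholm [10]. More recently, Anagnostides et al. [11] proved that finding a performatively stable point, a closely related notion of equilibrium, is PPAD-complete. These reductions may choose the payoff matrices, or the map from models to data. In our setting both cost functions are fixed, and the formula must be encoded in the training set.

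Several ingredients of our constructions have precedents. The set $\mathcal A$ in Sect. III is a kernel of a directed graph, up to the direction of the arcs, and Chvátal [12] proved that deciding the existence of kernels is NP-complete. The load rule resembles the best responses in public goods games on directed networks [13].

In Sect. IV, the view of an attack as regularization is in the spirit of Xu et al. [14]. Gärtner et al. [15] showed that the SVM regularization path can have exponentially many pieces, and Disser and Skutella [16] used exponentially long pivoting paths to decide NP-hard problems. Fearnley et al. [17] simulate circuits in quadratic programs through geometrically decreasing weights. Iterated tent maps are a standard source of oscillation in rectifier networks [18]. What we add is the feedback through the data generator's best response, which turns these mechanisms into equilibria of a single game, and a proof of exact uniqueness in the presence of noise.

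## VIII. Conclusions and Future Work

We have shown that uniqueness of the SVM solution does not control the number of equilibria of its prediction game. When the variance floor may be small, that number can be exponential for any prescribed regularization, and recognizing uniqueness is coNP-hard. Unless NP = coNP, the conditions of [1] cannot be sharpened into an efficiently verifiable characterization.

Three questions remain open. The first is whether hardness persists when the floor is a constant independent of the training set. The second is whether the upper bounds of Theorem 3 extend to positive variances or to normalized features. The third is whether a natural selection rule can pick out a secure equilibrium when there are many.
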